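# A Short Proof of the Markov Design Bound for LSTD with Random Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider least-squares temporal difference (LSTD) learning in a low-dimensional space obtained by randomly projecting a large set of features. We give a short, self-contained proof of the Markov design bound of Ghavamzadeh, Lazaric, Maillard, and Munos for this algorithm. The proof does not use the Johnson-Lindenstrauss lemma: a variance computation and Markov's inequality take its place. It keeps the original constants, removes the sample size and the dimension from the logarithms, and needs no lower bound on the dimension. We also show that the constant $L$ in the original statement must be read as a bound on the projected features, as the original proof requires. If $L$ bounds only the original features, the statement is false.

## 1 Introduction

Least-squares temporal difference (LSTD) learning [4, 3] estimates the value function of a policy by solving a projected Bellman equation in a linear function space. When there are more features than samples, the solution tends to overfit. Ghavamzadeh et al. [5] proposed to run LSTD on $d$ random linear combinations of the $D$ available features, and called this algorithm *LSTD with random projections* (LSTD-RP). Their main result (Theorem 1 in [5]) bounds the error at the $n$ states of the observed trajectory, for an arbitrary Markov chain. Their generalization and policy iteration bounds are built on it.

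The proof in [5] imports two results. The first is a Johnson-Lindenstrauss (JL) lemma for inner products [9], which rests on two-sided exponential tail bounds for random quadratic forms [1]. It is applied at each of the $n$ states. The second is the LSTD bound of Lazaric et al. [7], which is proved by solving a quadratic inequality for the error and applying Azuma's inequality to each of the $d$ features. Later work on random projections in policy evaluation also relies on the preservation of inner products: Milani Fard et al. [10] used it to generate features from the Bellman error, and Li et al. [8] to analyze LSTD-RP with eligibility traces.

In least-squares regression, Kabán [6] showed that the JL lemma can be avoided if the goal is a bound *in expectation*. Four moments of the projection matrix are then enough, and the factor $\log n$ disappears. Thanei et al. [15] refined this bound, and Slawski [14] obtained high-probability bounds by assuming JL and restricted isometry properties. An expectation bound alone does not yield the theorem of [5], since Markov's inequality gives a factor $1/\delta$ where $\log(1/\delta)$ is needed.

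In this paper, we observe that the random space itself closes this gap. We split its $d$ features into about $\log(1/\delta)$ independent groups. By Markov's inequality, each group spans a good approximation of the target with probability at least $2/3$. The space contains all these approximations, so *one successful group is enough*. Independent repetition is a classical way to raise a success probability, used for sketches by Alon et al. [2] and Sarlós [13]. Here it occurs only in the analysis, and the algorithm is unchanged. For the rest of the proof, we separate the approximation and estimation errors by linearity and treat the noise as a single vector-valued martingale.

Sections 2 and 3 introduce the notation and the algorithm. In Section 4, we prove the bound and then discuss the constant $L$.

## 2 Preliminaries

A fixed policy in a discounted Markov decision process induces a Markov chain on a state space $\mathcal X$, with transition kernel $P$, reward function $R$ bounded in absolute value by $R_{\max}$, and discount factor $\gamma\in(0,1)$. Its value function $V$ satisfies $V=R+\gamma PV$ and $\|V\|_\infty\le V_{\max}=R_{\max}/(1-\gamma)$. We write $\|\cdot\|_2$ for the Euclidean norm, and $\|y\|_n^2=\frac1n\|y\|_2^2$ for $y\in\mathbb R^n$.

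The high-dimensional space is $\mathcal F=\{f_\alpha=\phi(\cdot)^\top\alpha:\alpha\in\mathbb R^D\}$, where $\phi=(\varphi_1,\dots,\varphi_D)^\top$ consists of measurable features with $\|\varphi_j\|_\infty\le L_{\mathcal F}$. As in [5], we set
$$m(f_\alpha)=\|\alpha\|_2\,\sup_{x}\|\phi(x)\|_2 .$$

The projection matrix $A\in\mathbb R^{d\times D}$ is independent of the chain. Its entries are $a_{ij}/\sqrt d$, where the $a_{ij}$ are i.i.d. with
$$\mathbb E\,a_{ij}=0,\qquad \mathbb E\,a_{ij}^2=1,\qquad \mathbb E\,a_{ij}^4\le3 .$$
This includes the Gaussian matrices of [5], as well as the random sign and sparse matrices of [1, 9]. The projected features are $\psi=(\psi_1,\dots,\psi_d)^\top=A\phi$, and $\mathcal G$ is their span. We define $K=\sup_x\|\psi(x)\|_2$, which is finite and depends on $A$ but not on the trajectory.

## 3 LSTD with Random Projections

Let $\{X_t\}_{t=1}^n$ be a trajectory of the chain, and define $v,r\in\mathbb R^n$ by $v_t=V(X_t)$ and $r_t=R(X_t)$. Let $\Phi$ and $\Psi=\Phi A^\top$ be the matrices with rows $\phi(X_t)^\top$ and $\psi(X_t)^\top$. We denote their column spaces by $\mathcal F_n$ and $\mathcal G_n$, and the orthogonal projections onto these spaces by $\widehat\Pi_{\mathcal F}$ and $\widehat\Pi_{\mathcal G}$. Let $\widehat P$ be the shift $\widehat Py=(y_2,\dots,y_n,0)^\top$. LSTD-RP returns the solution $\hat v$ of
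$$\hat v=\widehat\Pi_{\mathcal G}(r+\gamma\widehat P\hat v).\tag{1}$$
Neither the shift nor the projection increases norms, so $M=\gamma\widehat\Pi_{\mathcal G}\widehat P$ has operator norm at most $\gamma$. Hence $I-M$ is invertible and $\hat v$ is well defined.

We write $\nu_n$ for the smallest positive eigenvalue of $\frac1n\Psi^\top\Psi$, with $\nu_n=\infty$ if $\Psi=0$. We set $m(\widehat\Pi_{\mathcal F}v)=m(f_\alpha)$, where $\alpha$ is the minimum-norm solution of $\Phi\alpha=\widehat\Pi_{\mathcal F}v$. Any other solution, as allowed in [5], only makes the bounds below larger.

## 4 Finite-Sample Analysis of LSTD with Random Projections

Section 4.1 contains the theorem and its complete proof. Section 4.2 concerns the meaning of the constant $L$ in [5] and is not needed for the proof.

### 4.1 Markov Design Bound

**Theorem 1.** *Let $n,d\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over the trajectory and the projection,*
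$$\|v-\hat v\|_n\le\frac{1}{\sqrt{1-\gamma^2}}\left[\|v-\widehat\Pi_{\mathcal F}v\|_n+\sqrt{\frac{8\log(8/\delta)}{d}}\,m(\widehat\Pi_{\mathcal F}v)\right]+\frac{\gamma V_{\max}}{1-\gamma}\frac{K}{\sqrt{\nu_n}}\left(\sqrt{\frac{8\log(4/\delta)}{n}}+\frac1n\right).\tag{2}$$
*In particular, if $L\ge\max_i\|\psi_i\|_\infty$, then $K\le L\sqrt d$, and Eq. 2 implies the bound of Theorem 1 in [5]:*
$$\|v-\hat v\|_n\le\frac{1}{\sqrt{1-\gamma^2}}\left[\|v-\widehat\Pi_{\mathcal F}v\|_n+\sqrt{\frac{8\log(8n/\delta)}{d}}\,m(\widehat\Pi_{\mathcal F}v)\right]+\frac{\gamma V_{\max}L}{1-\gamma}\sqrt{\frac{d}{\nu_n}}\left(\sqrt{\frac{8\log(4d/\delta)}{n}}+\frac1n\right).\tag{3}$$

We first prove two lemmas, one for each source of randomness. The first replaces the JL lemma. Its variance computation is essentially that of [6].

**Lemma 1.** *Fix the states $X_1,\dots,X_n$, a vector $\alpha\in\mathbb R^D$, and an integer $k\ge1$. With probability at least $1-3^{-k}$ over $A$, there is a $z\in\mathcal G_n$ such that*
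$$\|\Phi\alpha-z\|_n^2\le\frac{8k}{d}\,m(f_\alpha)^2.\tag{4}$$

*Proof.* Write $m=m(f_\alpha)$. Since $\|\Phi\alpha\|_n\le m$, we may take $z=0$ if $m=0$ or $d\le8k$. Otherwise, $s=\lfloor d/k\rfloor\ge 3d/(4k)$.

Let $a_i=(a_{i1},\dots,a_{iD})^\top$. The vectors $z_i=(a_i^\top\alpha)\,\Phi a_i$ are independent, and they lie in $\mathcal G_n$ because they are multiples of the columns of $\Psi$. With $u=\phi(X_t)$, the $t$-th coordinate of $z_i-\Phi\alpha$ is
$$\sum_j\alpha_ju_j\,(a_{ij}^2-1)+\sum_{j<l}(\alpha_ju_l+\alpha_lu_j)\,a_{ij}a_{il}.$$
The terms are centered and uncorrelated, so this coordinate has mean zero and variance at most
$$2\sum_j\alpha_j^2u_j^2+2\sum_{j<l}(\alpha_j^2u_l^2+\alpha_l^2u_j^2)=2\|\alpha\|_2^2\|u\|_2^2\le2m^2.$$
The average $z$ of any $s$ of the $z_i$ therefore satisfies $\mathbb E\|\Phi\alpha-z\|_n^2\le2m^2/s\le\frac13\cdot\frac{8k}{d}m^2$. By Markov's inequality, it violates Eq. 4 with probability at most $1/3$. The averages over $k$ disjoint groups of size $s$ are independent, so they all violate Eq. 4 with probability at most $3^{-k}$. $\square$

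The second lemma is the vector form of Azuma's inequality, due to Pinelis [12]. We include a proof for completeness. The use of $\cosh$ comes from [12], and a similar reduction to one dimension is used in online learning [11].

**Lemma 2.** *Let $Y_1,\dots,Y_N$ be martingale differences in a Euclidean space, with $\|Y_t\|_2\le B$, and let $\delta\in(0,1)$. With probability at least $1-\delta$, we have $\|\sum_{t}Y_t\|_2\le B\sqrt{2N\log(2/\delta)}$.*

*Proof.* We may assume $N,B>0$. Let $S_t=Y_1+\dots+Y_t$. Condition on the past up to time $t-1$, and put $\rho=\|S_{t-1}\|_2$. Then
$$\|S_t\|_2^2\le\rho^2+B^2+2S_{t-1}^\top Y_t .$$
The right-hand side lies in $[(\rho-B)^2,(\rho+B)^2]$, and its mean is the midpoint of this interval. For $\lambda>0$, the function $w\mapsto\cosh(\lambda\sqrt w)$ is a power series with positive coefficients, so it is increasing and convex on $[0,\infty)$. Bounding it by its chord gives
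$$\mathbb E\big[\cosh(\lambda\|S_t\|_2)\mid\text{past}\big]\le\frac{\cosh(\lambda\rho-\lambda B)+\cosh(\lambda\rho+\lambda B)}{2}=\cosh(\lambda\rho)\cosh(\lambda B).$$
Thus $\mathbb E\cosh(\lambda\|S_N\|_2)\le\cosh^N(\lambda B)\le e^{N\lambda^2B^2/2}$. Markov's inequality with $\lambda=\epsilon/(NB^2)$ yields $\mathbb P(\|S_N\|_2>\epsilon)\le2e^{-\epsilon^2/(2NB^2)}$ for every $\epsilon>0$, which is the claim. $\square$

*Proof of Theorem 1.* **Step 1: splitting the error.** Let $\xi=v-r-\gamma\widehat Pv$. By Eq. 1,
$$(I-M)(v-\hat v)=(v-\widehat\Pi_{\mathcal G}v)+\widehat\Pi_{\mathcal G}\xi .$$
Applying $(I-M)^{-1}$ to the two terms separately, we get $v-\hat v=y+y'$, where
$$y=(v-\widehat\Pi_{\mathcal G}v)+My,\qquad y'=\widehat\Pi_{\mathcal G}\xi+My'.$$
The two terms of $y$ are orthogonal because $My\in\mathcal G_n$, so $\|y\|_n^2\le\|v-\widehat\Pi_{\mathcal G}v\|_n^2+\gamma^2\|y\|_n^2$. Also, $\|y'\|_n\le\|\widehat\Pi_{\mathcal G}\xi\|_n+\gamma\|y'\|_n$. Hence
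$$\|v-\hat v\|_n\le\frac{\|v-\widehat\Pi_{\mathcal G}v\|_n}{\sqrt{1-\gamma^2}}+\frac{\|\widehat\Pi_{\mathcal G}\xi\|_n}{1-\gamma}.\tag{5}$$

**Step 2: approximation error.** Condition on the trajectory. Apply Lemma 1 to the minimum-norm solution of $\Phi\alpha=\widehat\Pi_{\mathcal F}v$, with $k=\lfloor\log(8/\delta)\rfloor$. Except with probability $3^{-k}\le3\delta/8$, it provides a $z\in\mathcal G_n$ for which
$$\|v-\widehat\Pi_{\mathcal G}v\|_n\le\|v-z\|_n\le\|v-\widehat\Pi_{\mathcal F}v\|_n+\sqrt{\frac{8\log(8/\delta)}{d}}\,m(\widehat\Pi_{\mathcal F}v).\tag{6}$$

**Step 3: estimation error.** Now condition on $A$ instead. The Bellman equation gives $\xi_t=\gamma\big(PV(X_t)-V(X_{t+1})\big)$ for $t<n$, and $\xi_n=\gamma PV(X_n)$. Consider the sum $\Psi^\top\xi=\sum_{t=1}^n\xi_t\psi(X_t)$. By the Markov property, its first $n-1$ terms are martingale differences for the filtration $\sigma(X_1,\dots,X_{t+1})$, and their norms are at most $2\gamma V_{\max}K$. The last term has norm at most $\gamma V_{\max}K$. By Lemma 2, except with probability $\delta/2$,
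$$\|\Psi^\top\xi\|_2\le\gamma V_{\max}K\big(\sqrt{8n\log(4/\delta)}+1\big).\tag{7}$$
We have $\Psi^\top\xi=\Psi^\top\widehat\Pi_{\mathcal G}\xi$, and on $\mathcal G_n$ the map $\Psi^\top$ multiplies Euclidean norms by at least its smallest positive singular value $\sqrt{n\nu_n}$. Therefore
$$\|\widehat\Pi_{\mathcal G}\xi\|_n\le\frac{\|\Psi^\top\xi\|_2}{n\sqrt{\nu_n}}.\tag{8}$$
Substituting Eqs. 6–8 into Eq. 5 proves Eq. 2, with failure probability at most $7\delta/8$. $\square$

**Remark 1.** The JL argument shows that one prescribed vector, $\Psi A\alpha$, approximates $\Phi\alpha$ in every coordinate. The theorem only needs *some* vector of $\mathcal G_n$ to approximate $\Phi\alpha$ *in mean square*. This is why Lemma 1 needs no exponential moments of $A$, no union bound over the states, and no condition such as $d\ge15\log(8n/\delta)$, which [5] assumes.

**Remark 2.** Eqs. 5 and 8 and the martingale structure of $\xi$ are from Lazaric et al. [7], and the orthogonality argument for $y$ goes back to Tsitsiklis and Van Roy [16]. Splitting the error before taking norms avoids the quadratic inequality solved in [7], and Lemma 2 avoids the union bound over the features.

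### 4.2 The Role of the Feature Bound

In Section 2 of [5], the letter $L$ is introduced as a bound on the original features, that is, as our $L_{\mathcal F}$. Eq. 3 of that paper then applies the LSTD bound of [7] in the space $\mathcal G$, which requires $L$ to bound the projected features. Theorem 1 uses this second meaning. The next result shows that the first one is not tenable.

**Proposition 1.** *Let $A$ be Gaussian, and fix $n\ge1$ and $\gamma,\delta\in(0,1)$. There are a dimension $d\ge15\log(8n/\delta)$ and a sequence of problems indexed by $D$ for which Eq. 3 with $L=L_{\mathcal F}$ fails with probability tending to one as $D\to\infty$.*

*Proof.* Let $\mathcal X=\{0,1,\dots,D\}$, with every state absorbing, $R\equiv1$, and $X_1=0$. Let $\varphi_j$ be the indicator of $\{0,j\}$. These features are linearly independent and $L_{\mathcal F}=1$. Moreover, $v=V_{\max}\mathbf 1\in\mathcal F_n$ and $m(\widehat\Pi_{\mathcal F}v)=V_{\max}$.

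Every row of $\Psi$ equals $(A\mathbf 1)^\top$. Thus $\nu_n=\|A\mathbf 1\|_2^2$ is distributed as $(D/d)\chi_d^2$, and almost surely $\mathcal G_n$ is the space of constant vectors. Eq. 1 gives $\hat v=c\mathbf 1$ with $c=1+\gamma(1-1/n)c$, so
$$\|v-\hat v\|_n=\frac1{1-\gamma}-\frac1{1-\gamma+\gamma/n}=:\Delta>0$$
for all $d$ and $D$. Fix $d\ge15\log(8n/\delta)$ so large that the first term of Eq. 3 is less than $\Delta/2$. With $L=1$, the second term tends to zero in probability as $D\to\infty$. $\square$

The proof of Theorem 1 also gives a valid bound in terms of the original features.

**Corollary 1.** *If $A$ is Gaussian and $d\ge7\log(8/\delta)$, then with probability at least $1-\delta$, Eq. 2 holds with $K$ replaced by $\sqrt2\,\sup_x\|\phi(x)\|_2$, which is at most $L_{\mathcal F}\sqrt{2D}$.*

*Proof.* The argument for Eq. 7 applies to $w=\Phi^\top\xi$, with $\sup_x\|\phi(x)\|_2$ in place of $K$. Given the trajectory, $\|\Psi^\top\xi\|_2^2=\|Aw\|_2^2$ is distributed as $\|w\|_2^2\,\chi_d^2/d$. Since
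$$\mathbb P(\chi_d^2>2d)\le e^{-d/2}\,\mathbb E\,e^{\chi_d^2/4}=(2/e)^{d/2}\le e^{-d/7}\le\delta/8,$$
we have $\|\Psi^\top\xi\|_2\le\sqrt2\,\|w\|_2$ except with probability $\delta/8$. Eqs. 5, 6, and 8 are unchanged, and the total failure probability is at most $\delta$. $\square$

In particular, for Gaussian $A$ and $d\ge15\log(8n/\delta)$, Eq. 3 does hold with $L=L_{\mathcal F}$ whenever $\sup_x\|\phi(x)\|_2\le L_{\mathcal F}\sqrt{d/2}$. This is the case, for example, when at most $d/2$ features are nonzero at each state.

## 5 Conclusions

We proved the Markov design bound for LSTD-RP from Markov's inequality, convexity, and the Pythagorean theorem. The main simplification is that a space spanned by independent random features contains many independent approximations of the target, so a variance bound already gives exponential confidence. The resulting inequality is sharper than the original and holds for every $d$. We also showed that the feature bound in the original statement must refer to the projected space, and gave a version in terms of the original features. We have not revisited the generalization and policy iteration bounds of [5]. They are derived from the Markov design bound, so the same care about $L$ is needed when using them.
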